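# How far can the fiducial band for a survival function be narrowed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Hannig proposed a fiducial confidence band for a survival function under right censoring, and justified it asymptotically on intervals where a positive fraction of subjects remains at risk. We study the band on the whole half-line, for every sample size, every continuous failure distribution and every independent censoring distribution. At confidence levels of 95% and above, we give an explicit formula for its radius up to absolute constants. Multiplying the radius by an absolute constant guarantees coverage, and no confidence set with guaranteed coverage is narrower by more than an absolute factor at any distribution. As the confidence level tends to one, we find the sharp constants, uniformly in the sample size and both distributions. A multiplier of $1+o(1)$ guarantees coverage, and every competitor has at least $1/2-o(1)$ times the fiducial width with probability tending to one. An example with bounded follow-up shows that $1/2$ is attained, and that without a multiplier the coverage of the log-linear band can tend to zero.

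**Keywords:** Generalized fiducial inference, Right censored data, Confidence band, Lower bound, Coverage.

## 1 Introduction

The classical survival bands of Hall and Wellner (1980) and Nair (1984) rest on weak convergence over a restricted range of times. Gill (1983) and Ying (1989) extended weak convergence of the Kaplan–Meier process to the whole line under a condition that limits the censoring. Chen and Ying (1996) showed that in general the Hall–Wellner band need not remain valid up to the last failure. Chen and Lo (1997) characterized rates of uniform convergence over the whole line.

Some finite-sample results are also available. The inequality of Bitouzé et al. (1999) controls the Kaplan–Meier error weighted by the censoring survival function. Hultberg et al. (2026) give anytime-valid bands on a fixed horizon when the censoring law is known. None of these results determines how narrow a valid band can be at a given distribution.

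Cui and Hannig (2019) derived a generalized fiducial distribution (GFD) for censored data, whose conservative pointwise intervals are those of Fay et al. (2013). Their band is a ball around the fiducial median, in the supremum norm over all times. Their Bernstein–von Mises theorem, however, covers only a fixed interval on which the at-risk probability is positive. This leaves open whether the band can be trusted in the tail, and how much a different method could gain.

In this paper, we answer both questions for continuous failure distributions and independent, identically distributed censoring, with no tail conditions. Our main result is a lower bound for all valid confidence sets. It holds at each distribution separately, even for a set that knows the censoring law and is tailored to the true survival function. At levels of 95% and above, the fiducial band matches the bound up to an absolute constant. As the level tends to one, the largest possible gain over the fiducial band tends to exactly two.

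Benchmarks specific to each distribution go back to Pratt (1961). They were developed for pointwise intervals under shape constraints by Cai et al. (2013), and for sup-norm errors of empirical means by Cohen and Kontorovich (2023). Our benchmark has the form of the Chibisov–O'Reilly integral (see Shorack and Wellner, 1986). The proofs use the testing bounds of Chernoff and Stein, the hazard tilt of Thomas and Grunkemeier (1975), and a martingale of the dual likelihood type (Mykland, 1995). The link to the GFD is that the reciprocal of a fiducial moment generating function is exactly such a martingale.

## 2 Methodology

### 2.1 The fiducial distribution

Let $\mathcal S$ be the class of continuous survival functions with $S(0)=1$ and $S(\infty)=0$. We make one assumption throughout.

**Assumption 2.1.** The failure times $X_1,\dots,X_n$ have survival function $S_0\in\mathcal S$. The censoring times $Z_1,\dots,Z_n$ have an arbitrary law $R$ on $(0,\infty]$. All $2n$ variables are independent.

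We observe $Y_j=X_j\wedge Z_j$ and $\delta_j=I\{X_j\le Z_j\}$. Put $\Lambda=-\log S_0$ and $G(t)=\mathrm{pr}(Z_1\ge t)$. Let $s_1<\dots<s_m$ be the observed failure times, with $s_0=0$ and $s_{m+1}=\infty$. The numbers at risk at these failures are $K_1>\dots>K_m$.

Write $\mathrm{pr}^*$ and $E^*$ for fiducial probability and expectation. With independent standard exponential variables $E_l$, the beta product of Cui and Hannig is
$$S_i^*=e^{-A_i^*},\qquad A_i^*=\sum_{l\le i}E_l/K_l\qquad(0\le i\le m).$$
Set $S^*_{m+1}=0$. Their lower bound $S^L$, log-linear interpolation $S^I$ and upper bound $S^U$ satisfy
$$S^*_{i+1}\le S^L\le S^I\le S^U=S_i^*\ \text{ on }[s_i,s_{i+1}),\qquad S^I(s_i)=S_i^*.\tag{2.1}$$

After the last failure, step 5.3 of their algorithm continues $S^I$ with a constant hazard. The values of $-\log(1-u_j)-A_m^*$ assigned to the remaining subjects are independent standard exponentials, so this hazard can be written
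$$H=\min\Big\{\frac{E_m}{K_m(s_m-s_{m-1})},\ \frac{E_{m+1}}{\sum_j(Y_j-s_m)_+}\Big\},$$
omitting any undefined term. Thus $H$ is exponential, with rate $\mu$ equal to the sum of the denominators. Consequently
$$S^I(s_m+q\mu)=S_m^*U^q\qquad(q\ge0),\tag{2.2}$$
where $U=e^{-\mu H}$ is uniform on $(0,1)$ and nonincreasing in each $E_l$.

### 2.2 Fiducial bands and their competitors

Let $\|\cdot\|$ be the supremum norm on $[0,\infty)$, and let $M$ be the pointwise fiducial median of $S^I$. The fiducial band is $\{S:\|S-M\|\le\hat c\}$, of width $2\hat c$. It has two versions:

- In the *log-linear* band, $\hat c$ is the $1-\alpha$ fiducial quantile of $\|S^I-M\|$.
- In the *conservative* band, $\hat c$ is that quantile of $\|S^L-M\|\vee\|S^U-M\|$.

Our results apply to both unless stated otherwise. Medians and quantiles are exact, without Monte Carlo error.

Given $n$ and $R$, call a random set $\mathcal C$ *honest* if it contains $S$ with probability at least $1-\alpha$ whenever the data come from $S\in\mathcal S$. It may be randomized and may depend on $R$. Its diameter in $\|\cdot\|$, assumed measurable, is denoted by $\operatorname{diam}\mathcal C$. The largest width of a band is at least its diameter.

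## 3 Theoretical results

Define $r=r_n(\alpha,S_0,R)\in(0,1)$ by
$$\int_{\{t:\,S_0(t)>r\}}\exp\Big\{-\frac{nr^2G(t)}{S_0(t)}\Big\}\,d\Lambda(t)=\alpha.\tag{3.1}$$
The left side decreases continuously and strictly from $\infty$ to $0$, so the root is unique. Our first theorem shows that $r$ governs both the fiducial band and its best competitor.

**Theorem 3.1.** *There are absolute constants $c_0,C_0>0$ such that the following hold under Assumption 2.1, for all $n\ge1$ and $\alpha\le1/20$.*

*(i) With probability at least $1-\alpha^2$,*
$$\|M-S_0\|\le C_0r,\qquad c_0r\le\hat c\le C_0r.$$
*In particular, the band with centre $M$ and radius $(C_0/c_0)\hat c$ is honest.*

*(ii) Every honest set satisfies $\mathrm{pr}(\operatorname{diam}\mathcal C\ge c_0r)\ge1/2$.*

The main theorem gives the sharp constants at high confidence.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there is $\alpha_\epsilon>0$, depending only on $\epsilon$, such that the following hold under Assumption 2.1, for all $n\ge1$ and $\alpha\le\alpha_\epsilon$.*

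*(i) The band with centre $M$ and radius $(1+\epsilon)\hat c$ is honest.*

*(ii) Every honest set satisfies*
$$\mathrm{pr}\{\operatorname{diam}\mathcal C\ge(1-\epsilon)\hat c\}\ge1-\epsilon.$$

**Remark 3.1.** No relation between $n$ and $\alpha$ is imposed. The radius may be determined by Gaussian fluctuations, by a maximum over many nearly independent periods, by large deviations, or by the last few subjects at risk. The theorem covers these cases simultaneously.

Both parts are sharp.

**Theorem 3.3.** *Let $Z_j=1$ and $S_0(t)=4^{-1-(t-1)^3}$. Fix $\alpha\le1/20$ and let $n\to\infty$.*

*(i) The log-linear radius converges in probability to $\kappa_\alpha/4$, where $\kappa_\alpha<1$ and $\kappa_\alpha\to1$ as $\alpha\to0$. The coverage of the log-linear band tends to zero.*

*(ii) There is a band, honest for every censoring law, whose width here is at most $1/4+o_p(1)$.*

Hence, for the log-linear band, $1+\epsilon$ cannot be replaced by $1$ in Theorem 3.2(i). For either band, $(1-\epsilon)\hat c$ cannot be replaced by $(1+\epsilon)\hat c$ in Theorem 3.2(ii).

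## 4 Examples

Suppose $G=S_0^\beta$, so that a fraction $\beta/(1+\beta)$ of the observations is censored. Equation (3.1) becomes
$$\int_0^{\log(1/r)}\exp\{-nr^2e^{(1-\beta)x}\}\,dx=\alpha.$$
For $\beta>1$, the substitution $y=\log(1/r)-x$ turns the exponent into $-nr^{1+\beta}e^{(\beta-1)y}$. For fixed $\alpha$ and $\beta$, we obtain the following orders.

| Censored fraction | Order of the fiducial radius and of the best honest width |
|---|---|
| below 50% | $n^{-1/2}$ |
| exactly 50% | $(\log\log n/n)^{1/2}$ |
| above 50% | $n^{-1/(1+\beta)}$ |

The first group in the second two-sample scenario of Cui and Hannig lies exactly on this boundary.

The first group in their fourth scenario has standard exponential failure times and half-normal censoring. There $\log G(t)\sim-t^2/2$, and (3.1) gives $\log(1/r)\sim(2\log n)^{1/2}$. The fiducial band therefore shrinks more slowly than any power of $n$. By Theorem 3.1(ii), no honest band on the whole half-line avoids this.

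## 5 Discussion

Over the whole half-line, fiducial calibration finds the width that the data can support, without knowledge of the censoring law. Our results have three limitations. We have not computed $c_0$, $C_0$ or $\alpha_\epsilon$. The sharp constants are limits as $\alpha\to0$. Finally, we do not treat bands restricted to a fixed horizon, and the failure of coverage in Theorem 3.3 occurs after follow-up ends.

The following questions remain.

1. What is the smallest multiplier that makes each band honest at $\alpha=0.05$?
2. Which weighted norms, or finite horizons, admit an analogue of Theorem 3.2?
3. Does the two-sample fiducial test have a similar uniform guarantee?

## Appendix

### Change of time and notation

Put $a=\log(1/\alpha)$ and $T=\log(1/r)$. The letter $C$ denotes absolute constants. Let $\mathcal B=\{\|S^I-M\|\le\hat c\}$. For either band $\mathrm{pr}^*(\mathcal B)\ge1-\alpha$, so every event of fiducial probability above $\alpha$ meets $\mathcal B$.

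Replace each time $t$ by $x=\Lambda(t)$. Almost surely this preserves the $\delta_j$ and the $K_i$. The failure times become standard exponential, and $s_i$ now denotes a transformed failure time. We use the curves only through the bounds (2.1) and the values (2.2), which are unaffected.

Let $N$ count the failures, let $K(x)$ be the number at risk, and put
$$k(x)=EK(x),\qquad u(x)=r^2e^{2x}k(x).$$
The function $k$ is left-continuous and $e^xk(x)$ is nonincreasing. Therefore
$$\int_0^x\frac1k\le\frac1{k(x)},\qquad \int_0^\infty k\min\{\theta^2/k^2,|\theta/k|^{1/2}\}\le3|\theta|.\tag{A.1}$$
For the second bound, split the integral where $k$ crosses $|\theta|$. Integrands with a factor $k$ are zero where $k=0$.

Equation (3.1) reads $\int_0^Te^{-u}=\alpha$, and $u(x+y)\le e^yu(x)$ for $y\ge0$. Hence $e^{-3u(x)}\le\eta^{-1}\int_x^{x+\eta}e^{-u}$ for $0<\eta\le1$. For $q\ge1$ and any $\eta$-separated set $\mathcal X\subset[0,T-1]$, it follows that
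$$u\ge a/3\ \text{ on }[0,T-1],\qquad\sum_{x\in\mathcal X}e^{-3qu(x)}\le\alpha^q/\eta.\tag{A.2}$$

Put $\hat A(x)=\int_0^xdN/K$ and $A^*=-\log S^U$. Let $M_i$ be the median of $S_i^*$, and let $M^U$ be the pointwise median of $S^U$. The $K_i$ are distinct integers, so $\mathrm{var}^*A^*(x)\le2/K(x)$. A median lies within one standard deviation of the mean, so
$$|\log M^U(x)+\hat A(x)|\le\{2/K(x)\}^{1/2},\qquad M_{i-1}-M_i\le CM_iK_i^{-1/2}.\tag{A.3}$$
If a function $f$ takes values in $[f_i,f_{i-1}]$ between failures $i-1$ and $i$, then (2.1) gives, on that interval,
$$|f-M|\le\max_{l=i-1,i}|f_l-M_l|+M_{i-1}-M_i.\tag{A.4}$$

We use Bernstein's maximal inequality (van de Geer, 1995). Consider a martingale started at zero, with jumps bounded by $w$ and predictable variation at most $V$. The probability that its absolute value ever exceeds $z$ is at most
$$2\exp[-z^2/\{2(V+wz)\}].\tag{A.5}$$
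We apply this to integrals against $dN-K\,dx$, stopped when a stated bound on $K/k$ first fails. The same bound holds for the partial sums of $\sum w_l(E_l-1)$ when $0\le w_l\le w$ and $\sum w_l^2\le V$. For their lower tail, the term $wz$ may be dropped.

We also use the entropy inequality
$$Q(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathrm{KL}(Q\|P)+\log2.\tag{A.6}$$

Our alternatives have bounded hazards $\lambda\ge0$, positive where $k>0$ and equal to one wherever not specified. Write $S_\lambda$ and $P_\lambda$ for the survival function and the law of the data, with $R$ unchanged. The likelihood ratio with respect to $\mathrm{pr}$ is $\prod_i\lambda(s_i)\exp\{-\int K(\lambda-1)\}$, and
$$I(\lambda):=\mathrm{KL}(\mathrm{pr}\|P_\lambda)=\int k\psi(\lambda),\qquad\psi(\lambda)=\lambda-1-\log\lambda.$$
For an honest set, put $\mathcal A_d=\{S_0\in\mathcal C,\ \operatorname{diam}\mathcal C<d\}$. Then
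$$\|S_\lambda-S_0\|\ge d\quad\Longrightarrow\quad P_\lambda(\mathcal A_d)\le\alpha.\tag{A.7}$$

### Proofs

Lemmas A.1–A.6 are stated and proved in the next section. They do not depend on the theorems.

**Proof of Theorem 3.1.**

*Upper bounds.* Apply Lemma A.1 at the positive points $x=T-4,T-5,\dots$ with $z=12re^x\le1/2$. By (A.2), with probability at least $1-6\alpha^4$,
$$K(y)\ge k(y)/2,\qquad|\hat A(y)-y|\le Cre^y\qquad(0\le y\le T-4).\tag{A.8}$$
For such data, apply (A.5) at the same points, with $V=4/k(x)$ and $w=2/k(x)$. This gives
$$\mathrm{pr}^*\{|A^*(y)-\hat A(y)|\le Cre^y\text{ for }0\le y\le T-4\}\ge1-2\alpha^4.\tag{A.9}$$

On these events $|S^U-S_0|\le Cr$ up to time $(T-4)_+$. Afterwards both functions are at most $Cr$ by monotonicity. Since $S_0$ is continuous and tends to zero, each difference $S_i^*-S_{i+1}^*$, $0\le i\le m$, is at most $2\|S^U-S_0\|$. By (2.1), all three fiducial curves are within $Cr$ of $S_0$. This has fiducial probability above $1-\alpha$, so $\|M-S_0\|\le Cr$ and $\hat c\le Cr$.

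*Two cases.* Let $L$ be a large absolute constant, and put $\xi=\inf\{x\ge0:k(x)\le La\}$. We treat $\xi\le T$ and $\xi>T$ separately.

In the second case $u(T)=k(T)>La$. The part of $\int_0^Te^{-u}$ within distance two of $T$ is then at most $2e^{-La/e^2}\le\alpha/2$. Since $u\ge u(j)/3$ on $[j-1,j]$, summing over integers gives
$$\sum_{0\le j\le T-1}e^{-u(j)/3}\ge\alpha/2\qquad\text{if }\xi>T.\tag{A.10}$$

*Lower bound for $\hat c$.* Suppose $\xi\le T$. For large $L$, with probability at least $1-\alpha^4$, we have $\hat A(\xi)\le\xi+1$ and $K(\xi+)\le2La$. This follows from Lemma A.1 and the binomial Chernoff bound.

If $\hat A(\infty)-\hat A(\xi)<1$, then (A.3) gives $M_m\ge r/C$, and Lemma A.2(i) applies. Otherwise take the shortest block of failures after $\xi$ over which $\hat A$ increases by at least one. The increase is at most two, so the median at the end of the block is at least $r/C$. The block has $\sum K_l^{-2}\ge1/(2La)$. Either that median is below $2\hat c$, or Lemma A.2(iii) applies. Each possibility yields $\hat c\ge r/C$.

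Suppose $\xi>T$. By Lemma A.1, with probability at least $1-\alpha^4$, we have $K\le2k$ and $|\hat A(y)-y|\le1/4$ on $[0,T]$. For $j\le T-1$, the failures in $(j,j+1]$ then have $\sum K_l^{-2}\ge1/\{4k(j)\}$, and their final median is at least $e^{-j-4}$. Unless $2\hat c>e^{-3}r$, Lemma A.2(iii) gives
$$\sum_{0\le j\le T-1}\exp\{-C(\hat c/r)^2u(j)\}\le\alpha.$$
If $C(\hat c/r)^2\le1/6$, squaring this inequality contradicts (A.10). Thus again $\hat c\ge r/C$. Since $7\alpha^4\le\alpha^2$, part (i) follows.

*Lower bound for honest sets.* Let $\nu\in(0,1)$ be a small absolute constant and put $d=\nu r/6$. Suppose that $\mathrm{pr}(\mathcal A_d)\ge0.45$. By (A.6) and (A.7), every alternative at distance at least $d$ has
$$I(\lambda)\ge0.45a-\log2\ge a/5.$$

If $\xi\le T$, take $\lambda=1+\nu$ on $(\xi,\xi+1]$. Its distance from $S_0$ is at least $d$, while $I(\lambda)\le La\nu^2/2$. This is a contradiction for small $\nu$.

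If $\xi>T$, take $\lambda_j=1+\nu re^j$ on $(j,j+1]$, for $0\le j\le T-1$. Each has distance at least $d$ and $I(\lambda_j)\le\nu^2u(j)/2$. Hence $u(j)\ge2a/(5\nu^2)$. Apply Lemma A.5 with
$$b=0.45,\qquad J_j=2\nu^2u(j),\qquad p_j=\{20(1+J_j)\}^{-1}.$$
Each bracket in that lemma is at least $e^{-0.05}-0.77^{0.95}>e^{-2}$. Therefore $\sum_je^{-80\nu^2u(j)}\le4e^{40}$, and
$$\sum_je^{-u(j)/3}\le4e^{40}\exp\Big\{-\Big(\frac13-80\nu^2\Big)\frac{2a}{5\nu^2}\Big\}<\frac\alpha2$$
for small $\nu$. This contradicts (A.10).

Consequently $\mathrm{pr}(\operatorname{diam}\mathcal C\ge d)\ge1-\alpha-0.45\ge1/2$. ∎

**Proof of Theorem 3.2.**

Fix $\eta\in(0,1/10)$, to be chosen small at the end. Let $D$ be a multiple of $\eta$ with $e^{-D}\le\eta$. Choose $B$ sufficiently large in terms of $\eta$, in particular with $e^{-B}\le\eta^3/10$. Put
$$\tau=T-B,\qquad\gamma=\eta e^{-B},$$
so that $\gamma e^{-x}\le\eta r$ for $x\ge\tau$.

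The symbols $O$, $o$ and $o_p$ refer to $\alpha\to0$. They may depend on $\eta$ and $\epsilon$, but are uniform in $n,S_0,R$ and $\mathcal C$. The constants $C$ do not depend on $\eta$.

We work on the event constructed for Theorem 3.1(i). On it,
$$M_{i-1}-M_i=o(r)\qquad\text{whenever }K_i\ge a^{1/2}/2.\tag{A.11}$$
Indeed, for $s_i\le T-4$, (A.3) and (A.8) give the bound $Cr\,u(s_i)^{-1/2}$. For later failures, use (A.3) and $M_i\le Cr$.

*Step 1: a common radius at early times.* Let $\mathcal X$ consist of the positive points among $\tau,\tau-\eta,\tau-2\eta,\dots$; it may be empty. Put
$$W_x=((x-D)_+,x],\qquad v_x=\int_{W_x}1/k,\qquad\mathcal X'=\{x\in\mathcal X:v_xk(x)\ge\eta^2\}.$$
The set $\mathcal X'$ splits into $D/\eta$ classes, each with disjoint windows. Let $\rho$ be the smallest number not less than $\eta r$ for which
$$\sum_{x\in\mathcal X'}e^{-q_x}\le\alpha,\qquad q_x=\rho^2e^{2x}/(2v_x).\tag{A.12}$$
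Then $q_x\ge a$ on $\mathcal X'$, and equality holds in (A.12) if $\rho>\eta r$. By (A.1) and (A.2), $\rho\le4r$ for small $\alpha$.

On $[0,\tau]$ we have $k\ge e^{2B}u$. For large $B$, Lemma A.1 therefore gives $|K/k-1|\le\eta^3/4$ there, with probability $1-o(\alpha)$. Next consider the martingale $\int K^{-2}(dN-K\,dy)$ over $W_x$. Its jumps are at most $4/k(x)^2$ and its variation is at most $8/k(x)^3$. By (A.5), it exceeds $\eta^3/\{2k(x)\}$ in absolute value with probability at most $2e^{-\eta^6k(x)/80}$. By (A.2), with probability $1-o(\alpha)$,
$$\Big|\int_{W_x}\frac1K-v_x\Big|\vee|\hat V_x-v_x|\le\frac{\eta^3}{k(x)}\quad(x\in\mathcal X),\qquad\hat V_x:=\int_{W_x}\frac{dN}{K^2}.\tag{A.13}$$

Now apply (A.5) to the increments within $W_x$ of $\hat A(y)-y$, and, for data satisfying (A.13), to those of $A^*-\hat A$.

- For $x\in\mathcal X'$, take $z=(1+2\eta)\rho e^x$. Then $V+wz\le(1+2\eta)v_x$, and the probabilities sum to at most $2\alpha^{1+2\eta}$.
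- For $x\notin\mathcal X'$, take $z=8\eta re^x$. Then $V+wz\le2\eta^2/k(x)$, and the probabilities sum to at most $2\alpha^2/\eta$.

By (A.8) and (A.9), each process has absolute value at most $C\eta re^x$ at the left end of $W_x$. Every $y\in(0,\tau]$ lies within $\eta$ below a grid point. Thus, with probability $1-o(\alpha)$,
$$|\hat A(y)-y|\le(\rho+C\eta r)e^y\qquad(0\le y\le\tau),$$
and the same bound holds for $|A^*-\hat A|$ with fiducial probability $1-o(\alpha)$.

On this range $re^y\le e^{-B}$, and (A.2)–(A.3) give $\log M^U(y)+\hat A(y)=o(re^y)$. Exponentiating, with probability $1-o(\alpha)$,
$$\sup_{[0,\tau]}|M^U-S_0|\le\rho+C\eta r,\qquad\mathrm{pr}^*\Big\{\sup_{[0,\tau]}|S^U-M^U|>\rho+C\eta r\Big\}=o(\alpha).\tag{A.14}$$

*Step 2: the fiducial radius is at least the early radius.* We claim that, on the same event,
$$\hat c\ge\rho-C\eta r.\tag{A.15}$$
We may assume $\rho>\eta r$ and $\hat c\le\rho$. Let $\Delta_x$ be the increment of $A^*-\hat A$ over $W_x$. On $\mathcal B$ we have $|S^U-M^U|\le\hat c$ everywhere. Taking logarithms at both ends of $W_x$ gives
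$$\Delta_x\le(\hat c+C\eta r)e^x\qquad\text{on }\mathcal B.$$

For $x\in\mathcal X'$, put $\theta=(1-3\eta)\rho e^x/\hat V_x$. Let $Q$ give each $E_i$ in the window the exponential law with mean $1+\theta/K_i\le2$. Under $Q$, the variable $\Delta_x$ has mean $(1-3\eta)\rho e^x$ and variance at most $4\hat V_x=o(\rho^2e^{2x})$. Moreover,
$$\mathrm{KL}(Q\|\mathrm{pr}^*)\le\theta^2\hat V_x/2\le(1-3\eta)q_x.$$
Chebyshev's inequality and (A.6) give
$$\mathrm{pr}^*\{\Delta_x>(1-4\eta)\rho e^x\}\ge e^{-(1-2\eta)q_x}.$$
These probabilities sum to at least $\alpha^{1-2\eta}$. Within one class of disjoint windows they therefore sum to more than $2\alpha$. By independence, the union of those events has probability above $\alpha$, so it meets $\mathcal B$. This proves (A.15).

*Step 3: coverage.* Let $\ell$ be the last index with $K_\ell\ge a^{1/2}$, or zero if there is none. Assume also the event of Lemma A.3. We have
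$$|M_i-e^{-s_i}|\le\hat c+C\eta r\qquad(i\le\ell).$$
For $s_i\le\tau$, this follows from (A.14) and (A.15). For $s_i>\tau$, both events in Lemma A.3 meet $\mathcal B$. Hence $M_i-\hat c\le e^{-s_i+\gamma}$ and $M_i+\hat c\ge e^{-s_i-\gamma}$, which gives the bound. By (A.4) and (A.11), it extends to $|M-S_0|$ at all times up to failure $\ell$.

There are at most $a^{1/2}$ later failures. Requiring each of their $E_i$ to be at most $\gamma a^{-1/2}$ shows that, for small $\alpha$,
$$\mathrm{pr}^*(A_m^*-A_\ell^*\le\gamma)\ge(\gamma a^{-1/2}/2)^{a^{1/2}}\ge a^2e^{-a^{2/3}}.$$
Put $y=\max(M_\ell,e^{-s_\ell})$. By Lemma A.3 or the definition of a median,
$$\mathrm{pr}^*(S_\ell^*\ge e^{-\gamma}y)>\alpha e^{a^{2/3}},$$
and this is trivial when $\ell=0$. Independence gives $\mathrm{pr}^*(S_m^*\ge e^{-2\gamma}y)>a^2\alpha$. Lemma A.2(ii) then yields $y\le\hat c+C\eta r$. After failure $\ell$, both $M$ and $S_0$ lie in $[0,y]$.

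Thus $\|M-S_0\|\le\hat c+C\eta r\le(1+C\eta/c_0)\hat c$ with probability $1-o(\alpha)$. Choosing $\eta$ small proves (i).

*Step 4: honest sets at early times.* Put $b=\epsilon/3$, and let
$$d_0=\inf\{d':\mathrm{pr}(\mathcal A_{d'})\ge b\},\qquad d=d_0+\eta r.$$
Then $\mathrm{pr}(\mathcal A_d)\ge b$ and $\mathrm{pr}(\operatorname{diam}\mathcal C\ge d_0)\ge1-\alpha-b$. Since $\hat c\ge c_0r$, it suffices to prove
$$\hat c\le d+C\eta r\quad\text{with probability }1-o(1).\tag{A.16}$$
We may assume $d\le C_0r$. We first show that
$$\rho\le d+C\eta r.\tag{A.17}$$

It is enough to exclude the case $\rho>\eta r$ and $d\le(1-6\eta)\rho$. In that case, for $x\in\mathcal X'$, take the hazard $1+h_x$ on $W_x$, where
$$h_x(y)=\frac{(1-5\eta)\rho e^x}{v_xk(y)}\le1.$$
Its survival function differs from $S_0$ at $x$ by at least $(1-6\eta)\rho\ge d$. Also $\frac12\int kh_x^2=(1-5\eta)^2q_x$. Since $k\ge a$ on these windows, $J_x=(1-5\eta)q_x$ is admissible in Lemma A.5 for small $\alpha$. Lemma A.4 gives $J_x\ge I(1+h_x)\ge(1-\eta)a$.

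Apply Lemma A.5 to each class, with $p_x=(1-2\eta)a/J_x\le1-\eta$. For small $\alpha$, the second term in each bracket is at most half the first. Each summand is therefore at least
$$2^{-1/p_x}e^{-(1-p_x)J_x}\ge\alpha^{-(1-2\eta)}e^{-(1+\eta)J_x}.$$
Summing over the classes and using equality in (A.12), we obtain
$$\alpha^{1-4\eta}\le\sum_{x\in\mathcal X'}e^{-(1-4\eta)q_x}\le\sum_{x\in\mathcal X'}e^{-(1+\eta)J_x}=O(\alpha^{1-2\eta}).$$
This is false for small $\alpha$, which proves (A.17).

*Step 5: honest sets at late times.* Let $\zeta=\sup\{x\in[0,T+B]:k(x)\ge a^{1/2}\}$, or zero if this set is empty. Then $\zeta\ge\tau_+$. Fix $x\in[\tau_+,T+B]$, and define $\lambda_\theta$ and $\Lambda_\theta$ as in Lemma A.6.

For upward deviations, choose $\theta>0$ with
$$I(\lambda_\theta)+\theta\gamma/2=a.$$
By (A.1), both $I(\lambda_\theta)$ and the variance integral in Lemma A.4 are at most $C\theta$. Hence $a/C\le\theta\le2a/\gamma$, and Lemma A.4 gives $e^{-\Lambda_\theta}\le e^{-x}+d$. Lemma A.6 and Markov's inequality give
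$$\mathrm{pr}^*\{A^*(x\wedge\zeta)\le\Lambda_\theta-\gamma\}\le\alpha\exp\{-\theta\gamma/2+o_p(a)\}=o_p(\alpha).$$
Outside this fiducial event,
$$S^U(x\wedge\zeta)\le e^{-x}+d+C\eta r.\tag{A.18}$$

For downward deviations, let $x\le\zeta$. For $0\le\theta<k(x)$ and $g\ge0$, use the hazard $\lambda_{-\theta}$ on $[0,x]$ and $1+g/\gamma$ on $(x,x+\gamma]$. Its divergence is at most $I(\lambda_{-\theta})+gk(x)$. Whenever Lemma A.4 applies, comparison at time $x+\gamma$ gives
$$e^{-x}-e^{-\Lambda_{-\theta}-g}\le e^\gamma d.\tag{A.19}$$

If $k(x)\le\gamma a$, take $\theta=0$ and $g=\log(1/\gamma)$. The divergence is at most $a/2$, so (A.19) gives $e^{-x}\le d+C\eta r$.

If $k(x)>\gamma a$, first increase $\theta$ from zero to $(1-\gamma^3)k(x)$ with $g=0$, and then increase $g$. Stop as soon as
$$I(\lambda_{-\theta})+\theta g+\theta\gamma/2=a.$$
Then $\theta\le2a/\gamma$. There are two possibilities.

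- If $g=0$, then $I(\lambda_{-\theta})=O(\theta)$ by (A.1), so $\theta/a$ is bounded away from zero.
- If $g>0$, then $\theta\ge\gamma a/2$ and $g\le2/\gamma$. Also $g\{k(x)-\theta\}\le2\gamma^3a\le\theta\gamma/4$.

In both cases the divergence is at most $a-\theta\gamma/4$, and the hazard lies between $1$ and $\gamma^{-3}$. So (A.19) holds. By Lemma A.6,
$$\mathrm{pr}^*\{A^*(x)\ge\Lambda_{-\theta}+g+\gamma\}\le\alpha\exp\{-\theta\gamma/2+o_p(a)\}=o_p(\alpha).$$
Whatever the value of $k(x)$, outside a fiducial event of probability $o_p(\alpha)$ we therefore have
$$S^U(x)\ge e^{-x}-d-C\eta r.\tag{A.20}$$

*Step 6: conclusion.* Apply (A.18) and (A.20) on a grid of mesh at most $\gamma$ in $[\tau_+,\zeta]$ that includes both endpoints. Only $O(1)$ points are needed, and monotonicity extends the bounds to the interval. By Lemma A.1 and (A.3), $M^U-S_0=o_p(r)$ uniformly there. Also apply (A.18) at $x=T+B$.

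Together with (A.14) and (A.17), these bounds show that with probability $1-o(1)$ the fiducial probability of
$$\sup_{[0,\zeta]}|S^U-M^U|\le d+C\eta r,\qquad S^U(\zeta)\le d+C\eta r\tag{A.21}$$
is at least $1-\alpha$. In particular, $M^U(\zeta)\le d+C\eta r$.

With probability $1-o(1)$, every failure up to $\zeta$ has $K_i\ge a^{1/2}/2$. On the event (A.21), the bounds (A.4) and (A.11) place all three fiducial curves within $d+C\eta r$ of $M$ up to the last such failure. Afterwards these curves and $M$ all lie in $[0,d+C\eta r]$. This proves (A.16), and hence (ii). ∎

**Proof of Theorem 3.3.** Here we use the original time scale.

(i) By Lemma A.1 and (A.5), $S^U$ converges to $S_0$ uniformly on $[0,1]$, in joint probability. By (2.1), so do $S^I$ and $M$ on $[0,s_m]$. Also $S_m^*\to1/4$. From (2.2), $M(s_m+q\mu)\to2^{-q}/4$ uniformly in $q$. The fiducial law of $\|S^I-M\|$ therefore converges in probability to that of $f(U)/4$, where
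$$f(v)=\sup_{q\ge0}|v^q-2^{-q}|.$$
On $(0,1)$, the function $f$ is continuous, less than one, and strictly monotone on each side of $1/2$. It tends to one at both endpoints. Hence $\hat c\to\kappa_\alpha/4$, where $\kappa_\alpha$ is the $1-\alpha$ quantile of $f(U)$, and $\kappa_\alpha$ has the stated properties.

The expected number of failures in $[1-n^{-1/2},1]$ is $O(n^{-1/2})$, while about $n/4$ subjects are censored at time one. Thus $\mu\ge\sum_j(Y_j-s_m)_+\to\infty$ in probability. At $t=s_m+\mu^{1/2}$ we have $M(t)\to1/4$ and $S_0(t)\to0$. Since $\kappa_\alpha<1$, the coverage tends to zero.

(ii) The bounds of Peterson (1976) state that
$$\mathrm{pr}(Y_1>t)\le S_0(t)\le1-\mathrm{pr}(Y_1\le t,\ \delta_1=1).$$
Replace both probabilities by empirical frequencies, and widen each side by $\{\log(4/\alpha)/(2n)\}^{1/2}$. An empirical distribution function has uniform error above $z$ with probability at most $2e^{-2nz^2}$ (Massart, 1990). The band is therefore honest for every $R$. Its width is at most the censored fraction plus $O(n^{-1/2})$, which is $1/4+o_p(1)$. ∎

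### Auxiliary results

**Lemma A.1.** *If $k(x)>0$ and $0<z\le1$, then with probability at least $1-6e^{-z^2k(x)/12}$,*
$$\sup_{y\le x}|K(y)/k(y)-1|\le z,\qquad\sup_{y\le x}|\hat A(y)-y|\le z.$$

*Proof.* The process $K/k$ is a martingale in its own filtration, and $K(x)$ is binomial. By Doob's inequality and the Chernoff bound, the first assertion fails with probability at most $2e^{-z^2k(x)/3}$. In particular, $K\ge k/2$ on $[0,x]$ except with probability $2e^{-k(x)/12}$. Now apply (A.5) to $\hat A(y)-y$, with $V=w=2/k(x)$. ∎

**Lemma A.2.** *The following hold for every data set and $\alpha\le1/20$.*

*(i) $M_m\le5\hat c$.*

*(ii) If $\mathrm{pr}^*(S_m^*\ge y)>a^2\alpha$, then $y(1-a^{-2})^a\le\{1+6(0.7)^a\}\hat c$.*

*(iii) For any disjoint nonempty blocks of indices $(i,j]$ with $M_j\ge2\hat c$,*
$$\sum_{(i,j]}\exp\{-C\hat c^2/(M_j^2V_{ij})\}\le\alpha,\qquad V_{ij}=\sum_{i<l\le j}K_l^{-2}.$$

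*Proof.* (i) Both $\{U\ge0.8\}$ and $\{U\le0.2\}$ meet $\mathcal B$. By (2.2) with $q=1$, this gives $0.8(M_m-\hat c)-0.2(M_m+\hat c)\le2\hat c$.

(ii) By (i), the event $\{S_m^*\le6\hat c,\ U\le0.7\}$ has probability above $1/2$. So the median of $S_m^*U^a$ is at most $6(0.7)^a\hat c$. Decreasing events in independent variables are nonnegatively correlated (Harris, 1960). Hence $\{S_m^*\ge y,\ U\ge1-a^{-2}\}$ has probability above $\alpha$ and meets $\mathcal B$. Apply (2.2) with $q=a$.

(iii) Let $X=A_j^*-A_i^*$ and $V=V_{ij}$. On $\mathcal B$, the variable $X$ is within $4\hat c/M_j$ of a constant.

If $X'$ is an independent copy, then $X-X'$ is distributed as a standard normal variable times an independent factor $(2\sum_lE_l/K_l^2)^{1/2}$. Since $E^*\exp(-tV^{-1}\sum_lE_l/K_l^2)\le1/(1+t)$, the sum exceeds $V/27$ with probability at least $1-e/28>0.9$. For any constant $x_0$, the normal tail bound now gives
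$$\mathrm{pr}^*(|X-x_0|>z)\ge\tfrac12\mathrm{pr}^*(|X-X'|>2z)\ge\tfrac13e^{-Cz^2/V}.$$
The blocks are independent, so their exceedance probabilities sum to at most $-\log(1-\alpha)$. The sum in (iii) is thus at most $4\alpha\le\alpha^{1/2}$ for a suitable $C$. Doubling $C$ proves the claim. ∎

**Lemma A.3.** *Fix $\gamma>0$. With probability $1-o(\alpha)$, every $i\ge1$ with $K_i\ge a^{1/2}$ satisfies*
$$\mathrm{pr}^*(A_i^*\ge s_i-\gamma)>\alpha,\qquad\mathrm{pr}^*(A_i^*\le s_i+\gamma)>\alpha e^{a^{2/3}}.$$

*Proof.* For real $\theta$, the stochastic exponential of
$$\int\theta K^{-1}I\{K>\max(0,-\theta)\}\,(dN-K\,dx)$$
is a nonnegative local martingale. At a failure with $K_i>-\theta$, it equals
$$e^{-\theta s_i}\prod_{l\le i}(1+\theta/K_l)=\frac1{E^*e^{-\theta(A_i^*-s_i)}}.$$
Let $\Theta=\{j/a:j\in\mathbb N,\ 1\le j\le a^3\}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2\alpha/a$,
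$$E^*e^{\theta X}\ge\alpha a^{-4}\qquad\text{for all }i,\ \theta\in\Theta,\ X=\pm(A_i^*-s_i).\tag{A.22}$$
Infinite expectations satisfy this trivially.

Suppose one of the conclusions fails. Put $(X,\omega)=(A_i^*-s_i,\alpha)$ in the first case, and $(X,\omega)=(s_i-A_i^*,\alpha e^{a^{2/3}})$ in the second. The upper $\omega$-quantile $q$ of $X$ is then at most $-\gamma$.

By (A.5), $q-\operatorname{med}X$ is at most $Ca^{1/2}$ in the first case and $Ca^{1/4}$ in the second. The survival function of $X$ is log-concave, so its hazard $\theta_0$ at $q$ satisfies
$$\theta_0\ge\frac{\log\{1/(2\omega)\}}{q-\operatorname{med}X}.$$
Thus $\theta_0\ge a^{1/2}/C$ in the first case and $\theta_0\ge a^{3/4}/C$ in the second.

Log-concavity also gives $\mathrm{pr}^*(X\ge y)\le\omega e^{-\theta_0(y-q)}$ for all $y$. Hence, for $0<\theta<\theta_0$,
$$E^*e^{\theta X}\le e^{-\theta\gamma}\omega^{\theta/\theta_0}/(1-\theta/\theta_0).$$
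Choose the largest $\theta\in\Theta$ not exceeding $\min(\theta_0,a^2)-1/a$. If $\theta_0\le a^2$, the bound is at most $3a^3\omega e^{-\theta\gamma}$. Otherwise it is at most $a^3e^{-\gamma(a^2-1)}$. For small $\alpha$, either bound contradicts (A.22). ∎

**Lemma A.4.** *Fix $b,c_1,C_1>0$. For all sufficiently small $\alpha$, the conditions*
$$\mathrm{pr}(\mathcal A_d)\ge b,\qquad I(\lambda)\le(1-c_1)a,\qquad\int k\{\log^2\lambda+(\lambda-1)^2\}\le C_1a$$
*imply $\|S_\lambda-S_0\|<d$. If $\lambda$ lies between one and a fixed constant, the third condition may be omitted.*

*Proof.* Let $\Psi(y)=\int_0^y|\lambda-1|$. Then
$$nE\Psi(Y_1)^2=2\int k|\lambda-1|\Psi,\qquad\int k\Psi^2=nE\{\delta_1\Psi(Y_1)^2\}\le nE\Psi(Y_1)^2.$$
By the Cauchy–Schwarz inequality, $nE\Psi(Y_1)^2\le4\int k(\lambda-1)^2$. The log-likelihood ratio is a sum over independent subjects. Under $\mathrm{pr}$ it has mean $-I(\lambda)$ and variance at most
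$$2\int k\log^2\lambda+8\int k(\lambda-1)^2=O(a).$$
Chebyshev's inequality gives $P_\lambda(\mathcal A_d)\ge\{b-o(1)\}e^{-(1-c_1/2)a}>\alpha$, and (A.7) gives the conclusion. For bounded $\lambda\ge1$, we have $\log^2\lambda\le(\lambda-1)^2=O\{\psi(\lambda)\}$, which proves the last statement. ∎

**Lemma A.5.** *Let $P_j$ have hazard $1+h_j$, where the finitely many bounded functions $h_j\ge0$ are supported on disjoint bounded intervals $(x_j',x_j]$. Suppose $\mathrm{pr}(\mathcal A)\ge b$ and $P_j(\mathcal A)\le\alpha$ for every $j$. Put $b'=b/(2-b)$, and let*
$$J_j\ge\tfrac12\int\{k+(k/b')^{1/2}\}h_j^2.$$
*Then, for any $p_j\in(0,1)$,*
$$\sum_j\Big[e^{-p_j(1-p_j)J_j}-\Big(\frac{2\alpha}{bb'}\Big)^{1-p_j}\Big]_+^{1/p_j}\le\frac1{b'}.$$

*Proof.* Order the intervals from left to right. Let $b_j$ be the conditional probability of $\mathcal A$ under $\mathrm{pr}$, given the transformed data up to $x_j$. Put
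$$\mathcal E_j=\{b_j<b/2\},\qquad\mathcal D_j=\bigcap_{l<j}\mathcal E_l^c.$$
Stopping the martingale $(b_j)$ when it first falls below $b/2$ shows that $\mathrm{pr}(\mathcal D_j)\ge b'$. The events $\mathcal D_j\cap\mathcal E_j$ are disjoint, so
$$\sum_j\mathrm{pr}(\mathcal E_j\mid\mathcal D_j)\le1/b'.\tag{A.23}$$

The likelihood ratio $L_j=dP_j/d\mathrm{pr}$ is determined by time $x_j$. Hence the $P_j$-mean of $b_j$ equals $P_j(\mathcal A)\le\alpha$. Also $P_j(\mathcal D_j)=\mathrm{pr}(\mathcal D_j)$. It follows that $P_j(\mathcal E_j^c\mid\mathcal D_j)\le2\alpha/(bb')$. With $p=p_j$, Hölder's inequality on $\mathcal E_j$ and on its complement gives
$$E(L_j^{1-p}\mid\mathcal D_j)\le\mathrm{pr}(\mathcal E_j\mid\mathcal D_j)^p+\{2\alpha/(bb')\}^{1-p}.\tag{A.24}$$

Let $Q$ have hazard $(1+h_j)^{1-p}$. Then $L_j^{1-p}=(dQ/d\mathrm{pr})\exp(-\int K\phi)$, where
$$0\le\phi=1+(1-p)h_j-(1+h_j)^{1-p}\le p(1-p)h_j^2/2.$$
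The law $Q$ only increases the hazard after $x_j'$, and $\operatorname{var}K\le k$. On the interval we therefore have
$$E_Q(K\mid\mathcal D_j)\le E(K\mid\mathcal D_j)\le k+(k/b')^{1/2}.$$
By Jensen's inequality, the left side of (A.24) is at least $e^{-p(1-p)J_j}$. Combining this with (A.23) proves the lemma. ∎

**Lemma A.6.** *Let $B,\gamma,\zeta$ be as in the proof of Theorem 3.2, and let $0\le x\le T+B$. Let $\theta=O(a)$ be deterministic, with either $\theta>0$, or $x\le\zeta$ and $-(1-\gamma^3)k(x)\le\theta\le0$. Put $\lambda_\theta=k/(k+\theta)$ on $[0,x]$ and $\Lambda_\theta=\int_0^x\lambda_\theta$. Then*
$$\log E^*\exp[-\theta\{A^*(x\wedge\zeta)-\Lambda_\theta\}]\le-I(\lambda_\theta)+o_p(a).$$

*Proof.* Direct calculation gives $I(\lambda_\theta)+\theta\Lambda_\theta=\int_0^xk\log(1+\theta/k)$. So we must show that
$$\int_0^{x\wedge\zeta}\log(1+\theta/K)\,dN\ge\int_0^xk\log(1+\theta/k)-o_p(a).$$
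If $x>\zeta$, then $\theta>0$, and the part of the right-hand integral beyond $\zeta$ is at most $\int_\zeta^x(\theta k)^{1/2}=O(a^{3/4})$.

On $[0,x\wedge\zeta]$, Lemma A.1 gives $\sup|K/k-1|=o_p(1)$. In particular, the fiducial expectation is finite with probability $1-o(1)$. The derivative of $z\mapsto z\log(1+\theta/z)$ is $\psi\{z/(z+\theta)\}$. For $|z/k-1|\le\gamma^3/2$, both this derivative and $\log^2(1+\theta/z)$ are
$$O\big(\min\{\theta^2/k^2,|\theta/k|^{1/2}\}\big).$$
By (A.1), the compensator $\int K\log(1+\theta/K)$ differs from $\int k\log(1+\theta/k)$ by $o_p(a)$. The remaining martingale, stopped when $|K/k-1|$ exceeds $\gamma^3/2$, has predictable variation $O(a)$. It is therefore $o_p(a)$ as well. ∎
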